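\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\cost}{\operatorname{cost}}
\begin{document}
\begin{frontmatter}
\title{Speed limits for alternating iterations based on double regular splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comparison theorems tell when an alternating scheme based on double splittings has a smaller spectral radius than its constituents. They do not tell how much work the best choice of splittings can save. We answer this question, up to logarithmic factors, for three families of Stieltjes matrices. A scheme may alternate any number of regular splittings and use any number of earlier iterates. Each leading matrix must be applied through two triangular M-matrix factors, whose ordering and sparsity pattern are arbitrary. Work is measured by the non-zeros in these factors, and set-up is free. For the Dirichlet Laplacian on a $d$-dimensional grid of side $N$, the least work per error reduction is $N^d$ for $2\le d\le4$, $N^6$ for $d=5$ and $N^{d+2}$ for $d\ge6$. Thus the Jacobi method is optimal in this class from dimension six on, and it is optimal up to a constant from dimension seven on. For shifted Laplacians of expanders, the better of the Jacobi method and complete factorization is optimal. In three dimensions, there are grid domains with $n$ points on which a shifted Neumann Laplacian of condition number $O(n)$ needs work $n^{4/3}$, the size of its complete nested dissection factor. Weak regular splittings, over-relaxation and modified factorizations are not covered.
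\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be large, sparse and non-singular, and let $b\in\mathbb{R}^n$. Stationary methods for the system
\begin{equation}\label{sys}
Ax=b
\end{equation}
start from a splitting $A=P-V$ and iterate $x^{k+1}=P^{-1}(Vx^k+b)$. The splitting is \textit{regular} if $P^{-1}\ge0$ and $V\ge0$ entry-wise, and the iteration then converges whenever $A^{-1}\ge0$ \cite{var}. For an M-matrix, the point and block Jacobi and Gauss--Seidel methods are of this type. So are the incomplete factorizations of Meijerink and van der Vorst \cite{mvv}.

Two devices have been studied for improving such iterations. The first is alternation. In 1997, Benzi and Szyld \cite{benz} proved that alternating two regular splittings of a monotone matrix gives a spectral radius no larger than that of either splitting. The second is memory. A \textit{double splitting} $A=P-R+S$, due to Wo\'znicki \cite{woz}, leads to $x^{k+1}=P^{-1}(Rx^k-Sx^{k-1}+b)$, and it is called \textit{regular} if $P^{-1}\ge0$, $R\ge0$ and $S\le0$ \cite{shn}. Li \textit{et al.} \cite{li} and Nandi \textit{et al.} \cite{nmm} combined the two devices in Alternating Double Splitting (ADS) schemes. In the non-singular case, the TG-ADS and HT-ADS schemes of \cite{nmm} first compute $y^k=P_1^{-1}(R_1x^k-S_1x^{k-1}+b)$ and then, respectively,
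\begin{equation}\label{ads}
x^{k+1}=P_2^{-1}(R_2x^k-S_2y^k+b),\qquad x^{k+1}=P_2^{-1}(R_2y^k-S_2x^k+b).
\end{equation}
The aim of \cite{nmm} is to converge faster than the classical schemes, and several of its theorems help to choose among a few given pairs of splittings.

These theorems compare spectral radii and leave cost aside. The question behind them is the following. \textit{If the splittings, their number and their order may be chosen freely, what is the least work needed to reduce the error by a fixed factor?} To answer it, one needs lower bounds that hold for all choices at once.

The present article proves such bounds for Stieltjes matrices. We allow any cyclic alternation of regular splittings with any finite memory, provided that each leading matrix is applied as $P=LU$ with triangular M-matrices $L$ and $U$. The ordering and the fill may change from step to step. We let $\CC(A)$ be the infimum of $\cost/(1-\rho)$ over these schemes, where the cost counts the non-zeros of all factors used in a cycle and $\rho$ is the spectral radius of the cycle. Table~\ref{tab} lists the results. In every row, one classical splitting without memory is within a logarithmic power of the best alternating scheme.

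\begin{table}[h]
\centering\small
\caption{Lower bounds for $\CC(A)$, up to constants, for matrices of order $n$}\label{tab}
\begin{tabular}{lll}
\hline
Matrix & Lower bound & Attained up to logarithms by\\
\hline
Dirichlet Laplacian, cube, $2\le d\le4$ & $n$ & incomplete Cholesky\\
\quad the same, $d=5$ & $n^{6/5}/\log^2n$ & incomplete Cholesky\\
\quad the same, $d=6$ & $n^{4/3}/\log^3n$ & Jacobi\\
\quad the same, $d\ge7$ & $n^{1+2/d}$ & Jacobi (up to a constant)\\
Expander Laplacian with shift $\lambda$ & $\min\{\frac{n}{\lambda\log n},\frac{n^2}{\log^2n}\}$ & Jacobi or complete Cholesky\\
Neumann Laplacian with shift $1/n$ & $n^{4/3}/\log^2n$ & complete Cholesky\\
\quad on certain domains in $\mathbb{Z}^3$ & & \\
\hline
\end{tabular}
\end{table}

Lower bounds valid for every ordering are classical for complete factorizations \cite{geo,hmr,lrt}. For incomplete ones, the analyses known to us fix the ordering and a small pattern \cite{ce,gus}, or optimize over a given pattern \cite{gr}. We know of no earlier bound on the total work that covers all orderings, all patterns and all alternations. The bounds limit the class of methods and not the systems, which can all be solved in nearly linear time by randomized methods outside the class \cite{ks,st}. Our upper bounds serve to show sharpness. The one for $d\le5$ adapts the multiscale pattern of Sch\"afer \textit{et al.} \cite{sso} to a random ordering, and we claim no novelty for nearly linear factorizations in two and three dimensions.

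The lower bounds have three ingredients. First, the inverse of an incomplete Cholesky factorization is written as a sum over walks. This is a weighted relative of the fill path theorems \cite{rtl,hp}. Second, an energy estimate shows that the gains of the individual steps can do little more than add up. Estimates of this kind are familiar from Schwarz methods \cite{go} and products of projections \cite{gao}. Third, a reversible walk can rarely keep climbing in a fixed ordering, so it must use fill entries between distant points. This use of time reversal is in the spirit of Lyons and Zheng \cite{lz}.

The rest of the article is arranged as follows. Section 2 fixes the notation and collects the cited results. Section 3 defines the schemes, proves the general estimates and derives Table~\ref{tab}. Section 4 gives two examples which mark the limits of the results, and Section 5 concludes.

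\section{Prerequisites}
Inequalities between matrices are entry-wise. We write $\one$ for the vector of ones, $\nnz(X)$ for the number of non-zeros of $X$, and $X_\Omega$ for the principal submatrix of $X$ on an index set $\Omega$. The matrix $I_\Omega$ is an exception: it consists of the rows of $I$ with indices in $\Omega$. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on fixed parameters such as the dimension.

\subsection{Spectral radius and non-negative matrices}
An \textit{M-matrix} is a non-singular matrix with non-positive off-diagonal entries and a non-negative inverse. Its triangular factors, taken with positive diagonals, are M-matrices in every ordering \cite{bpn}. A \textit{Stieltjes matrix} is a symmetric M-matrix. After division by a scalar, it has the form
\begin{equation}\label{form}
A=I-Q,\qquad Q=Q^\top=(q_{ij})\ge0,\qquad \rho(Q)=1-\lambda<1,
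\end{equation}
where $\lambda$ is the least eigenvalue of $A$.

\begin{theorem}[Theorem 2.1.11, \cite{bpn}]\label{pf}
If $X\ge0$, $x\ge0$, $x\ne0$ and $Xx\ge\alpha x$ with $\alpha>0$, then $\rho(X)\ge\alpha$.
\end{theorem}

\begin{theorem}[Berger's power inequality, \cite{pea}]\label{berger}
Let $w(X)=\max\{|z^*Xz|:z\in\mathbb{C}^n,\ \|z\|_2=1\}$. Then $w(X^k)\le w(X)^k$ for all $k\ge0$.
\end{theorem}

\subsection{Walks and graphs}
A \textit{walk} of length $t\ge0$ is a sequence $\omega=(\omega_0,\dots,\omega_t)$ of indices, also called vertices. Its \textit{weight} is $q_{\omega_0\omega_1}\cdots q_{\omega_{t-1}\omega_t}$, which does not change when the walk is reversed. Under \eqref{form}, $(A^{-1})_{ij}$ is the total weight of all walks from $i$ to $j$.

\begin{theorem}[Chapter 2, \cite{ll}]\label{clt}
The simple random walk on $\mathbb{Z}^d$ is at any given point at time $j\ge1$ with probability at most $Cj^{-d/2}$.
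\end{theorem}

\begin{theorem}[\cite{gg}; Theorem 8.2, \cite{hlw}]\label{ggt}
Let $G_M$ be the $8$-regular multigraph on $\mathbb{Z}_M^2$ with an edge from each $(x,y)$ to each of $(x+2y,y)$, $(x+2y+1,y)$, $(x,y+2x)$ and $(x,y+2x+1)$. All adjacency eigenvalues of $G_M$, except the simple eigenvalue $8$, have modulus at most $5\sqrt2$.
\end{theorem}

\begin{theorem}[Nested dissection, \cite{geo,lrt}]\label{nd}
If the graph of a positive definite matrix is a subgraph of the $N\times N\times N$ grid, then in a suitable ordering its Cholesky factor has $O(N^4)$ non-zeros.
\end{theorem}

\section{Main results}
\subsection{Formulation of regular alternating schemes}
A \textit{regular step} with memory $p$ consists of the following data:
\begin{itemize}
\item a set $\Omega\subseteq\{1,\dots,n\}$ with a total order;
\item a lower triangular M-matrix $L$ and an upper triangular M-matrix $U$, both indexed by $\Omega$ in this order;
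\item non-negative $|\Omega|\times n$ matrices $V_1,\dots,V_p$ such that $I_\Omega A=PI_\Omega-\sum_{j=1}^pV_j$, where $P=LU$.
\end{itemize}
The step computes
\begin{equation}\label{step}
I_\Omega x^k=P^{-1}\Big(\sum_{j=1}^pV_jx^{k-j}+I_\Omega b\Big).
\end{equation}
For $i\notin\Omega$, it sets $x^k_i$ equal to a prescribed convex combination of $x_i^{k-1},\dots,x_i^{k-p}$. The \textit{cost} of the step is $\nnz(L)+\nnz(U)$.

A \textit{regular scheme} is a list of $m$ such steps, repeated cyclically, and its cost is the sum of the $m$ costs. One cycle multiplies the stacked errors of the last $p$ iterates by a matrix $\mathbf W\ge0$. We define
\begin{equation}\label{opt}
\CC(A)=\inf\Big\{\frac{\cost}{1-\rho(\mathbf W)}:\ \text{regular schemes with }\rho(\mathbf W)<1\Big\}.
\end{equation}
Up to a constant, the quotient in \eqref{opt} is the cost of the cycles, at least one in number, that halve the error at the asymptotic rate. Multiplying $A$ by a positive scalar does not change $\CC(A)$. Every index belongs to some $\Omega$ in a convergent scheme, so $\CC(A)\ge2n$.

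\begin{remark}
Both schemes in \eqref{ads} are regular schemes if the double splittings are regular and $P_1,P_2$ have factors as above. To see this, list the iterates as $\dots,x^{k-1},y^{k-1},x^k,y^k,\dots$ and take $m=2$, $p=3$. The extra stored vector only adds zero eigenvalues. Under the same condition on the factors, the class contains multiplicative Schwarz methods, multisplittings and two-stage iterations built from regular splittings. It also contains every periodic schedule of point relaxations.
\end{remark}

\begin{remark}
We charge nothing for finding the factors or for the products with $V_j$. This only strengthens the lower bounds. Our upper bounds use a single step with $p=1$ and $|\Omega|=n$. Such a step is $x\mapsto x+P^{-1}(b-Ax)$ and takes $O(\cost+\nnz(A))$ operations.
\end{remark}

\subsection{Convergence analysis}
From now on $A$ has the form \eqref{form}. A \textit{template} is an ordered set $\Omega$ together with a symmetric set $E\subseteq\Omega\times\Omega$ containing the diagonal. Inequalities between vertices refer to the order of $\Omega$. The template of a regular step has the same $\Omega$, and its $E$ is the union of the patterns of $L$, $U$, $L^\top$ and $U^\top$. Hence
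\begin{equation}\label{size}
2|\Omega|\le\cost,\qquad |\Omega|\le|E|\le2\cost.
\end{equation}

Fix a template and a walk $\omega$ of length $t$ in $\Omega$. A pair of times $s<s'$ is a \textit{link}, of \textit{span} $s'-s$, if $(\omega_s,\omega_{s'})\in E$. The pair is \textit{visible} if $\omega_r<\min\{\omega_s,\omega_{s'}\}$ whenever $s<r<s'$. A walk is \textit{admissible} if it stays in $\Omega$ and all its visible pairs are links. Subwalks and reversals of admissible walks are admissible. Let $B$ be the $n\times n$ matrix in which $B_{ij}$ is the total weight of the admissible walks from $i$ to $j$.

We call $r$ a \textit{cut time} if $\omega_r$ is at least every earlier vertex or at least every later vertex. Let $r^*$ be a time at which the largest vertex is visited. Then $0$, $r^*$ and $t$ are cut times, and the following facts hold.
\begin{itemize}
\item[(C1)] At a cut time $r\le r^*$, the vertex $\omega_r$ is at least every earlier vertex. The mirror statement holds for $r\ge r^*$. So the vertices at cut times first weakly increase and then weakly decrease.
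\item[(C2)] Consecutive cut times form a visible pair. Indeed, if $r<r^*$ is a cut time, the next one is the first later time at which the walk is at a vertex $\ge\omega_r$. The other side is symmetric.
\item[(C3)] No cut time lies strictly between the two times of a visible pair.
\end{itemize}
The first result identifies $B$.

\begin{theorem}\label{walks}
For every template, $B_\Omega=\bar P^{-1}$ with $\bar P=(\bar D-F)\bar D^{-1}(\bar D-F^\top)$. Here $\bar D$ is a positive diagonal matrix, and $F\ge0$ is strictly lower triangular and supported in $E$. Moreover, $\bar P\ge A_\Omega$, with equality on $E$. Thus $\bar P$ is the incomplete Cholesky factorization of $A_\Omega$ with pattern $E$, and $B$ is positive semidefinite.
\end{theorem}
\begin{proof}
Call a walk of positive length an \textit{arch} if its first and last times form a visible pair. Let $f_{ij}=f_{ji}$ be the total weight of the admissible arches from $i$ to $j$. Then $f_{ij}=0$ off $E$. Concatenating arches from $k$ to $k$ gives $\sum_{r\ge0}f_{kk}^r\le(A^{-1})_{kk}<\infty$. So $\bar\delta_k=1-f_{kk}$ is positive.

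Let $(i,j)\in E$. Cut an arch from $i$ to $j$ of length at least two at all visits to its largest interior vertex $k$. The pieces are an arch from $i$ to $k$, some arches from $k$ to $k$, and an arch from $k$ to $j$. The only visible pair with a visit to $k$ strictly inside is the pair of end times. So the arch is admissible exactly when all pieces are, and
\begin{equation}\label{rec}
f_{ij}=q_{ij}+\sum_{k<\min\{i,j\}}f_{ik}f_{kj}/\bar\delta_k\qquad\text{for }(i,j)\in E.
\end{equation}
Put $\bar D=\operatorname{diag}(\bar\delta_k)$, and let $F$ be the strictly lower part of $(f_{ij})$. By \eqref{rec}, the matrix $\bar P=\bar D-F-F^\top+F\bar D^{-1}F^\top$ agrees with $A$ on $E$. Off $E$, we have $\bar P_{ij}\ge0\ge A_{ij}$.

Now cut an arbitrary walk in $\Omega$ at its cut times. By (C1) and (C2), it is a concatenation of arches whose end vertices weakly increase and then weakly decrease. Conversely, the junctions of any such concatenation are exactly its cut times. By (C3), the walk is admissible if and only if all these arches are. Each run of arches from a vertex $k$ to itself contributes $1/\bar\delta_k$. Summing, we get
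\[
B_\Omega=\sum_{r,s\ge0}(\bar D^{-1}F^\top)^r\,\bar D^{-1}\,(F\bar D^{-1})^s=\bar P^{-1}.\qedhere
\]
\end{proof}

In particular, every template defines a regular step with $p=1$, leading matrix $\bar P$ and cost at most $2|E|$. The next result shows that no step with the same template has a larger inverse.

\begin{theorem}\label{dom}
For a regular step and its template, $0\le P^{-1}\le B_\Omega$.
\end{theorem}
\begin{proof}
Rescaling the factors, write $P=(D-X)D^{-1}(D-Y)$. Here $D=\operatorname{diag}(\delta_k)$ is positive, $X\ge0$ is strictly lower triangular, $Y\ge0$ is strictly upper triangular, and both are supported in $E$. Since $P\ge A_\Omega$, we have for $i>j$
\[
X_{ij}\le q_{ij}+\sum_{k<j}X_{ik}Y_{kj}/\delta_k,\qquad
\delta_j\ge1-q_{jj}-\sum_{k<j}X_{jk}Y_{kj}/\delta_k,
\]
and the corresponding bound for $Y_{ji}$. Induction on $j$, using \eqref{rec}, gives $X\le F$, $Y\le F^\top$ and $D\ge\bar D$. The claim follows from $P^{-1}=\sum_{r,s\ge0}(D^{-1}Y)^rD^{-1}(XD^{-1})^s$.
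\end{proof}

We now come to a converse of the usual comparison theorems. If $\phi$ is the slowest eigenvector, then $\lambda\phi^\top B\phi$ is the fraction of $\phi$ removed by one incomplete Cholesky step. Up to a constant, alternation and memory can only add these fractions.

\begin{theorem}\label{limit}
Let $A\phi=\lambda\phi$ with $\phi>0$ and $\|\phi\|_2=1$. Suppose that $A^{-1}\ge h\lambda^{-1}\phi\phi^\top$ for some $0<h\le1$. Let $B_1,\dots,B_m$ belong to the templates of the steps of a regular scheme. Then
\[
1-\rho(\mathbf W)\le8\log(2/h)\,\sigma,\qquad\text{where }\ \sigma=\lambda\sum_{k=1}^m\phi^\top B_k\phi .
\]
\end{theorem}
\begin{proof}
Extend $B_k$ periodically, and define
\[
\bar e^0=\phi,\qquad r^k=A\bar e^k,\qquad g^k=B_kr^{k-1},\qquad\bar e^k=\bar e^{k-1}-g^k.
\]
We first check that $r^k\ge0$. This holds for $k=0$. If $r^{k-1}\ge0$, then $g^k\ge0$. On the set $\Omega$ of step $k$, the vector $r^k=r^{k-1}-Ag^k$ equals $(\bar P-A_\Omega)I_\Omega g^k\ge0$. Off $\Omega$, it is at least $r^{k-1}$. Hence $r^k\ge0$, and the vectors $\bar e^k$ decrease.

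Let $e^k$ be the errors of the given scheme, started from $e^j=\phi$ for $j\le0$. We claim that $e^k\ge\bar e^k$. By induction, every earlier error is at least $\bar e^{k-1}$. This gives the claim off $\Omega$. On $\Omega$, \eqref{step} and Theorem~\ref{dom} give
\[
I_\Omega e^k\ge P^{-1}\Big(\sum_jV_j\Big)\bar e^{k-1}=I_\Omega\bar e^{k-1}-P^{-1}I_\Omega r^{k-1}\ge I_\Omega\bar e^k .
\]

Next, the energy decreases in step $k$ by
\[
(\bar e^{k-1})^\top A\bar e^{k-1}-(\bar e^k)^\top A\bar e^k=(g^k)^\top(r^{k-1}+r^k)\ge(r^{k-1})^\top B_kr^{k-1}.
\]
So the terms on the right have sum at most $\phi^\top A\phi=\lambda$. After $J$ cycles, the Cauchy--Schwarz inequality for the semidefinite forms $B_k$ yields
\[
1-\phi^\top\bar e^{Jm}=\sum_{k=1}^{Jm}\phi^\top B_kr^{k-1}\le(J\sigma/\lambda)^{1/2}\lambda^{1/2}=\sqrt{J\sigma}.
\]
If $J\sigma\le1/4$, it follows that
\[
\bar e^{Jm}=A^{-1}r^{Jm}\ge h\lambda^{-1}(\phi^\top r^{Jm})\phi=h(\phi^\top\bar e^{Jm})\phi\ge\tfrac h2\phi .
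\]
Each of the last $p$ errors is then at least $\frac h2\phi$. By Theorem~\ref{pf}, $\rho(\mathbf W)^J\ge h/2$.

If $0<\sigma\le1/4$, take $J=\lfloor1/(4\sigma)\rfloor\ge1/(8\sigma)$ and use $1-\rho\le-\log\rho$. If $\sigma=0$, let $J\to\infty$. If $\sigma>1/4$, the asserted bound exceeds $1$.
\end{proof}

It remains to bound $B$ in terms of $|E|$, uniformly over all orderings. The following result is the main step.

\begin{theorem}\label{reversal}
Let $Q=Q^\top\ge0$ and $Q\one\le\one$, where $\rho(Q)=1$ is allowed. For every template and all integers $t,\ell\ge1$, the admissible walks of length $t$ with no link of span $\ge\ell$ have total weight at most
\[
2|\Omega|\,2^{-\lfloor t/(6\ell)\rfloor}.
\]
\end{theorem}
\begin{proof}
By reversal, at the price of a factor $2$, we may consider only walks that visit their largest vertex at a time $r^*\ge t/2$. Call a walk of length $3\ell$ \textit{rising} if its largest vertex at the times $2\ell,\dots,3\ell$ is strictly larger than its largest vertex at the times $0,\dots,\ell$. Put $k=\lfloor t/(6\ell)\rfloor$.

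We claim that the first $k$ blocks of $3\ell$ steps are all rising. Consider a block $[a,a+3\ell]\subseteq[0,r^*]$. By (C2), consecutive cut times form a link, so they differ by less than $\ell$. Hence there is a cut time $r\in[a+2\ell,a+3\ell]$. By (C1), $\omega_r\ge\omega_s$ for all $s\in[a,a+\ell]$. Equality would give a link of span $\ge\ell$, because $E$ contains the diagonal. This proves the claim.

Let $Z_{uv}$ be the total weight of the rising walks in $\Omega$ from $u$ to $v$. A walk and its reversal cannot both be rising. Therefore
\[
0\le Z+Z^\top\le(Q_\Omega)^{3\ell}.
\]
Since $\|Q_\Omega\|_2\le1$, every complex unit vector $z$ satisfies
$|z^*Zz|\le\frac12|z|^\top(Z+Z^\top)|z|\le\frac12$. By Theorem~\ref{berger}, $w(Z^k)\le2^{-k}$. So the walks under consideration have total weight at most
\[
\one^\top Z^k(Q_\Omega)^{t-3\ell k}\one\le\one^\top Z^k\one\le|\Omega|\,2^{-k}.\qedhere
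\]
\end{proof}

\subsection{Comparison results: the Jacobi method}
If walks spread quickly, one fill entry serves as a long link for few of them. The next result makes this quantitative.

\begin{theorem}\label{heat}
Let $A$ satisfy \eqref{form} with $Q\one\le\one$. Suppose that $(Q^j)_{uv}\le Kj^{-\nu/2}$ for all $u,v$ and $j\ge1$, where $\nu>2$. Put $T=\lambda^{-1}\log\lambda^{-1}$. Then every template satisfies
\[
\one^\top B\one\le C|E|\Big(1+\sum_{2\le t\le T}t^{2-\nu/2}(\log t)^{\nu/2-1}\Big),
\]
where $C$ depends only on $K$ and $\nu$. In particular, $\one^\top B\one\le C|E|$ if $\nu>6$.
\end{theorem}
\begin{proof}
Let $a_t$ be the total weight of the admissible walks of length $t$, so that $\one^\top B\one=\sum_ta_t$. We always have $a_t\le|\Omega|(1-\lambda)^t$. So the terms with $t>T$ contribute at most $|\Omega|$, and any bounded range of $t$ contributes at most $C|\Omega|$.

For large $t$, take $\ell=\lfloor t/(18\log_2t)\rfloor$. By Theorem~\ref{reversal}, the admissible walks without a link of span $\ge\ell$ have weight at most $4|\Omega|t^{-3}$. For given $u,v,s,j$, the walks of length $t$ with $\omega_s=u$ and $\omega_{s+j}=v$ have weight at most $(Q^j)_{uv}$. We sum this over $(u,v)\in E$, over $s<t$ and over $j\ge\ell$, and obtain
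\[
a_t\le4|\Omega|t^{-3}+C|E|\,t\,\ell^{1-\nu/2}\le4|\Omega|t^{-3}+C|E|\,t^{2-\nu/2}(\log t)^{\nu/2-1}.
\]
Summing over $t$ and using $|\Omega|\le|E|$ completes the proof.
\end{proof}

We can now determine $\CC(A)$ for the model problem.

\begin{theorem}\label{cube}
Let $d\ge2$ be fixed and $N\ge2$. Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,N\}^d$. Then
\[
\begin{array}{rcll}
cN^d\le&\CC(A)&\le CN^d\log^9N&\quad\text{if }d\le4,\\[2pt]
cN^6/\log^2N\le&\CC(A)&\le CN^6\log^8N&\quad\text{if }d=5,\\[2pt]
cN^8/\log^3N\le&\CC(A)&\le CN^8&\quad\text{if }d=6,\\[2pt]
cN^{d+2}\le&\CC(A)&\le CN^{d+2}&\quad\text{if }d\ge7.
\end{array}
\]
The upper bounds hold for one incomplete Cholesky splitting if $d\le5$, and for the Jacobi splitting if $d\ge6$.
\end{theorem}
\begin{proof}
Scale $A$ so that $q_{uv}=1/(2d)$ for neighbours, and put $n=N^d$ and $\theta=\pi/(N+1)$. Then $\lambda=1-\cos\theta$ is of order $N^{-2}$, and $\phi(x)=(2/(N+1))^{d/2}\prod_i\sin(\theta x_i)$.

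\textit{Lower bounds.} We first verify the hypothesis of Theorem~\ref{limit}. The matrix $A_1=\operatorname{tridiag}(-1,2,-1)$ has eigenvalues $\mu_k=2-2\cos k\theta$ and unit sine eigenvectors $\psi_k$, where $1\le k\le N$. They satisfy $|\psi_k|\le k\psi_1$ and
\[
\mu_k-\mu_1=4\sin\tfrac{(k+1)\theta}2\sin\tfrac{(k-1)\theta}2\ge4(k^2-1)/(N+1)^2 .
\]
Since $\sum_{k\ge2}k^2e^{-4(k^2-1)}<1/2$, we get $e^{-tA_1}\ge\frac12e^{-2\lambda t}\psi_1\psi_1^\top$ for $t\ge(N+1)^2$. Consequently,
\[
A^{-1}=2d\int_0^\infty(e^{-tA_1})^{\otimes d}\,dt\ge2^{-d}e^{-d\pi^2}\lambda^{-1}\phi\phi^\top .
\]
So $h$ depends only on $d$.

By Theorem~\ref{clt}, Theorem~\ref{heat} applies for $d\ge5$ with $\nu=d$ and $T\le CN^2\log N$. It gives $\one^\top B\one\le C\gamma_d|E|$, where
\[
\gamma_5=N\log^2N,\qquad\gamma_6=\log^3N,\qquad\gamma_d=1\ \ (d\ge7).
\]
Also $\phi^\top B\phi\le2^dN^{-d}\one^\top B\one$. Theorem~\ref{limit} and \eqref{size} now show that every regular scheme satisfies
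\[
1-\rho(\mathbf W)\le CN^{-d-2}\gamma_d\cdot\cost .
\]
This gives the lower bounds for $d\ge5$. For $d\le4$, we use $\CC(A)\ge2n$.

\textit{Upper bounds.} The Jacobi splitting has cost $2n$ and $1-\rho=\lambda$, which settles $d\ge6$. Let $d\le5$. We may assume that $N$ is large. Give the grid points independent labels $\xi_u$, uniform on $[0,1]$, and order all points by decreasing label. With $\Lambda=C_2\log^2N$, put
\[
E=\{(u,v):\ \|u-v\|_\infty^2\max\{\xi_u,\xi_v\}\le\Lambda^2\}.
\]
Conditioning on the larger label of each pair gives
\begin{equation}\label{fill}
\mathbb E|E|\le n+2n\int_0^1\xi\min\{N,3\Lambda\xi^{-1/2}\}^d\,d\xi .
\end{equation}
This is $O(n\Lambda^d)$ for $d\le3$, $O(n\Lambda^4\log N)$ for $d=4$, and $O(n\Lambda^4N)$ for $d=5$.

The iteration matrix of the template is $H=I-BA=B(\bar P-A)\ge0$. Let $X$ be a simple random walk from $i$, and let $\zeta$ be the last time before it first leaves the grid. The entry $(A\one)_j$ is the probability of leaving the grid from $j$ in one step. Hence $(H\one)_i$ is the probability that $(X_0,\dots,X_\zeta)$ is not admissible.

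For a suitable $C_1=C_1(d)$, the following statements hold together with probability at least $1-1/(100n)$:
\begin{itemize}
\item[(i)] $\zeta<N^3$;
\item[(ii)] $\|X_{s'}-X_s\|_\infty^2\le C_1(s'-s)\log N$ for all $s<s'\le N^3$;
\item[(iii)] no point is visited more than $C_1\log^2N$ times up to time $\zeta$.
\end{itemize}
Statement (i) follows from $(Q^t\one)_i\le\sqrt n(1-\lambda)^t$, and (ii) follows from Hoeffding's inequality and a union bound. For (iii), Theorem~\ref{clt} gives $(A^{-1})_{vv}\le2+\sum_{1\le t\le T}C/t\le C\log N$, and $v$ is visited more than $k$ times with probability at most $\exp(-k/(A^{-1})_{vv})$.

Fix a walk satisfying (i)--(iii) and times $s<s'\le\zeta$, and put $r=\|X_{s'}-X_s\|_\infty$. If this pair is visible and is not a link, then $r>\Lambda$, and every point visited strictly between the two times has label greater than $\Lambda^2/r^2$. By (ii) and (iii), there are at least $r^2/(2C_1^2\log^3N)$ distinct such points. The probability of this event over the labels is therefore at most
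\[
\exp\big(-\Lambda^2/(2C_1^2\log^3N)\big)=N^{-C_2^2/(2C_1^2)} .
\]
There are at most $N^6$ pairs of times. For large $C_2$, we conclude that $\mathbb E\sum_i(H\one)_i\le1/50$. By Markov's inequality, some labelling has both $\|H\|_\infty\le1/2$ and $|E|\le2\,\mathbb E|E|$. Then $\CC(A)\le8\,\mathbb E|E|$, and \eqref{fill} gives the stated bounds.
\end{proof}

\subsection{Comparison results: complete factorization}
For rapidly mixing walks there is a threshold. Below it, adding fill does not raise the gain of a step beyond a multiple of the mixing time.

\begin{theorem}\label{mix}
Let $Q_0$ be a symmetric stochastic matrix of order $n$, and let $\tau\ge1$ be an integer such that
\[
\frac1{2n}\le(Q_0^\tau)_{uv}\le\frac2n\qquad\text{for all }u,v.
\]
Suppose that the Markov chain of $Q_0$, started uniformly, visits any given vertex during the times $0,\dots,\tau$ with probability at most $\eta$. Let $A=I-(1-\lambda)Q_0$ with $0<\lambda<1$. Then every template with $|E|\le10^{-4}\eta^{-2}$ satisfies $B\one\le50\tau\one$. Moreover, for an absolute constant $c$,
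\[
\CC(A)\ge c\min\Big\{\frac1{\eta^2},\ \frac n{\lambda\tau}\Big\}.
\]
\end{theorem}
\begin{proof}
Run the chain for $24\tau$ steps from the uniform distribution. Apply Theorem~\ref{reversal} to $Q_0$ with $\ell=\tau$. It shows that, with probability at most $1/8$, the walk is admissible and has no link of span $\ge\tau$.

Fix $(u,v)\in E$. The walk visits $u$ with probability at most $24\eta$. At the time $\tau$ steps after the first such visit, its conditional distribution is at most twice the uniform one. So it visits $v$ within $24\tau$ further steps with conditional probability at most $48\eta$. A link of span $\ge\tau$ therefore occurs with probability at most $1152\eta^2|E|<1/8$. Altogether, the walk is admissible with probability at most $1/4$.

Now start the chain at any vertex. Its portion between the times $\tau$ and $25\tau$ is admissible with probability at most $1/2$. Subwalks of admissible walks are admissible, so by the Markov property the first $t$ steps form an admissible walk with probability at most $2^{-\lfloor t/(25\tau)\rfloor}$. Since $Q\le Q_0$, summing over $t$ gives $B\one\le50\tau\one$.

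If $\lambda\tau>1/2$, the bound on $\CC(A)$ follows from $\CC(A)\ge2n$. Otherwise, with $\phi=\one/\sqrt n$,
\[
A^{-1}\ge\sum_{t\ge\tau}(1-\lambda)^tQ_0^t\ge\frac{(1-\lambda)^\tau}{2\lambda}\phi\phi^\top\ge\frac1{4\lambda}\phi\phi^\top ,
\]
so Theorem~\ref{limit} holds with $h=1/4$. Consider a regular scheme. If some step has $|E|>10^{-4}\eta^{-2}$, then the cost is at least $c\eta^{-2}$ by \eqref{size}. If no step does, then $\phi^\top B_k\phi\le50\tau|\Omega_k|/n$ for every $k$. Hence $1-\rho(\mathbf W)\le C\lambda\tau\cdot\cost/n$.
\end{proof}

As a first consequence, expanders leave essentially nothing between the Jacobi method and a dense factorization.

\begin{corollary}\label{exp}
Let $Q_0$ be symmetric and stochastic of order $n\ge2$. Suppose that all its eigenvalues, except a simple eigenvalue $1$, have modulus at most a fixed $\theta<1$. For $A=I-(1-\lambda)Q_0$ with $0<\lambda<1$,
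\[
c\min\Big\{\frac n{\lambda\log n},\ \frac{n^2}{\log^2n}\Big\}\le\CC(A)\le2\min\Big\{\frac n\lambda,\ n^2\Big\}.
\]
\end{corollary}
\begin{proof}
Since $|(Q_0^t)_{uv}-1/n|\le\theta^t$, Theorem~\ref{mix} applies with $\tau=O(\log n)$ and $\eta=(\tau+1)/n$. The upper bounds come from $P=I$ and $P=A$.
\end{proof}

The same obstruction occurs for the seven-point Laplacian in three dimensions. We obtain it by laying out an expander in space, following the idea of Kolmogorov and Barzdin \cite{kb}. For a finite set $\Gamma\subset\mathbb{Z}^3$, let $\LL$ be the Laplacian of the graph that $\Gamma$ induces in the lattice. This is the seven-point operator with Neumann conditions.

\begin{theorem}\label{three}
For every $M\ge2$, there is a connected set $\Gamma\subset\mathbb{Z}^3$ with $n\ge cM^3$ points, contained in a box of side $CM$, with the following property. The matrix $A=\LL+n^{-1}I$ has condition number at most $12n+1$, and
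\[
c\,n^{4/3}/\log^2n\le\CC(A)\le C\,n^{4/3}.
\]
\end{theorem}
\begin{proof}
\textit{The domain.} Delete the loops of $G_M$. Every remaining edge lies in a row or in a column of $\mathbb{Z}_M^2$. Each row or column has at most $2M$ edges, and each vertex meets at most four row edges and four column edges. Represent the vertex $(x,y)$, $0\le x,y<M$, by the L-shaped \textit{junction} through the points $(4x+i,4y,0)$ and $(4x,4y+i,0)$, $0\le i\le3$. Assign the ends of its row edges to distinct points of the first kind, and those of its column edges to distinct points of the second kind.

Suppose that the $j$th edge of row $y$ is assigned to the points $(a,4y,0)$ and $(a',4y,0)$. Represent it by the \textit{wire} made of straight segments through
\begin{multline*}
(a,4y,0),\ (a,4y,M+j),\ (a,4y+1,M+j),\\ (a',4y+1,M+j),\ (a',4y,M+j),\ (a',4y,0).
\end{multline*}
Within a row, the vertical segments have distinct first coordinates, and the long horizontal segments lie in another plane at distinct heights. So the row wires are disjoint. Route the column edges in the same way at negative heights, with the first two coordinates exchanged.

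Finally, double all coordinates and insert the midpoint of every lattice edge used. The resulting set $\Gamma$ induces exactly the subdivided junctions and wires, with no other adjacencies. Every wire has length between $4M$ and $CM$, so $n$ is of order $M^3$.

The eigenvalues of $\LL$ lie in $[0,12]$, which gives the bound on the condition number. Theorem~\ref{nd} with $P=A$ gives the upper bound on $\CC(A)$. For the lower bound, put $Q_0=I-\LL/12$. Then $A$ is a positive multiple of $I-(1-\lambda)Q_0$ with $\lambda=1/(12n+1)$. We estimate $\tau$ and $\eta$.

\textit{The mixing time.} Let $g$ be a function on $\Gamma$, and put $\mathcal E=g^\top\LL g$. For a vertex $v$ of $G_M$, let $\Gamma_v$ be its junction together with its wires. Let $\mathcal E_v$ be the sum of the squared differences of $g$ over the edges of $\Gamma_v$, and let $g_v$ be the value of $g$ at the corner of the junction. Then $\sum_v\mathcal E_v\le2\mathcal E$. Since $\Gamma_v$ is connected and has at most $CM$ points,
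\[
(g(a)-g_v)^2\le CM\mathcal E_v\qquad\text{for }a\in\Gamma_v .
\]
For adjacent $v$ and $w$, the sets $\Gamma_v$ and $\Gamma_w$ meet, so $(g_v-g_w)^2\le CM(\mathcal E_v+\mathcal E_w)$. By Theorem~\ref{ggt}, $\sum_v(g_v-\bar g)^2\le CM\mathcal E$, where $\bar g$ is the mean of the $g_v$. Hence
\[
\sum_{a\in\Gamma}(g(a)-\bar g)^2\le2\sum_v\sum_{a\in\Gamma_v}\big[(g(a)-g_v)^2+(g_v-\bar g)^2\big]\le CM^2\mathcal E .
\]
So all eigenvalues of $Q_0$, except a simple eigenvalue $1$, lie in $[0,1-cM^{-2}]$. We may take $\tau=\lceil CM^2\log M\rceil$.

\textit{The hitting probability.} Fix $a\in\Gamma$, and put $g=\max\{M-\operatorname{dist}(a,\cdot),0\}$, with the graph distance of $\Gamma$. The ball of radius $M$ about $a$ meets at most one junction, so it has at most $CM$ points. With $\beta=1-M^{-2}$, we get
\[
g^\top(I-\beta Q_0)g\le M^{-2}\|g\|_2^2+g^\top\LL g\le CM .
\]
By the Cauchy--Schwarz inequality,
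\[
\sum_{t\ge0}\beta^t(Q_0^t)_{aa}=\big((I-\beta Q_0)^{-1}\big)_{aa}\ge\frac{g(a)^2}{g^\top(I-\beta Q_0)g}\ge cM .
\]
The numbers $(Q_0^t)_{aa}$ are non-increasing, because the spectrum of $Q_0$ lies in $[0,1]$. Also $\beta^{M^2}\le1/e$. It follows that $\sum_{t<M^2}(Q_0^t)_{aa}\ge cM$. Thus a chain that reaches $a$ by time $\tau$ makes, in expectation, at least $cM$ visits to $a$ before time $\tau+M^2$. From the uniform distribution, the expected number of these visits is $(\tau+M^2)/n$. So we may take
\[
\eta=\frac{\tau+M^2}{cMn}\le\frac{C\log M}{M^2}.
\]
Theorem~\ref{mix} now gives $\CC(A)\ge c\min\{M^4/\log^2M,\ M^4/\log M\}$.
\end{proof}

The estimates on $B$ also limit incomplete Cholesky factorization when it is used as a preconditioner. Let $\kappa$ denote the ratio of the extreme eigenvalues.

\begin{corollary}
Let $\bar P$ be the unmodified incomplete Cholesky factorization of $A$, in any ordering and with any symmetric pattern $E$ containing the diagonal.
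\begin{itemize}
\item[(i)] In Theorem~\ref{cube} with $d\ge7$, $\kappa(\bar P^{-1}A)\ge cN^2n/|E|$.
\item[(ii)] In Corollary~\ref{exp}, $\kappa(\bar P^{-1}A)\ge c/(\lambda\log n)$ whenever $|E|\le cn^2/\log^2n$.
\item[(iii)] In Theorem~\ref{three}, $\kappa(\bar P^{-1}A)\ge cn^{1/3}/\log n$ whenever $|E|\le cn^{4/3}/\log^2n$.
\end{itemize}
\end{corollary}
\begin{proof}
Scale $A$ as in the proofs above. Since $\bar P$ and $A$ have the same diagonal, the largest eigenvalue of $BA$ is at least $1$. The least one is at most $\phi^\top ABA\phi/\phi^\top A\phi=\lambda\phi^\top B\phi$. Now apply Theorem~\ref{heat} for (i), and Theorem~\ref{mix} for (ii) and (iii).
\end{proof}

\section{Examples}
The first example shows that the sign condition $S\le0$ cannot be dropped from the lower bounds.

\begin{example}
For $A$ as in \eqref{form}, put $\omega=2/(1+\sqrt{1-(1-\lambda)^2})$ and
\[
P=\omega^{-1}I,\qquad R=Q,\qquad S=(1-\omega^{-1})I .
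\]
Then $A=P-R+S$ with $P^{-1}\ge0$ and $R\ge0$, but $S\ge0$. The double iteration is the second-order Richardson method, whose spectral radius is $\sqrt{\omega-1}\le1-c\sqrt\lambda$ \cite{gv}. On the cube it needs $O(N^{d+1})$ operations per error reduction. By Theorem~\ref{cube}, for $d\ge7$ this is smaller by a factor of order $N$ than the work of every regular scheme, whatever fill that scheme uses.
\end{example}

In Table~\ref{tab}, one splitting is always nearly optimal. The second example shows that this is not true for all Stieltjes matrices.

\begin{example}
Let $n=a^8$ for a large integer $a$. Let $Q_1$ and $Q_2$ be the adjacency matrices of $G_{a^3}$ and $G_{a^4}$, divided by $8$. Their orders are $n^{3/4}$ and $n$. Put
\[
A=A_1\oplus A_2,\qquad A_1=I-(1-n^{-2})Q_1,\qquad A_2=I-(1-n^{-1/2})Q_2 .
\]
One step with $P=A_1\oplus I$, followed by $\sqrt n$ steps with $P=I$, has cost $O(n^{3/2})$ and spectral radius at most $1/e$.

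Now consider a convergent scheme consisting of one regular step, with any memory and with cost $\chi\ge n$. The bounds $X\le F$ and $Y\le F^\top$ in the proof of Theorem~\ref{dom} show that its factors do not couple the two blocks, and then neither do the $V_j$. So Theorems~\ref{limit} and~\ref{mix} apply to each block. If $\chi\le cn^{3/2}/\log^2n$, the first block gives $1-\rho\le Cn^{-2}\log n$. If $\chi\le cn^2/\log^2n$, the second block gives $1-\rho\le Cn^{-1/2}\log n$. In all cases,
\[
\chi/(1-\rho)\ge cn^2/\log^3n .
\]
Thus alternating two splittings can be cheaper, by a factor of order $\sqrt n/\log^3n$, than every single or double regular splitting with triangular M-matrix factors.
\end{example}

\section{Conclusions}
We have studied the least work of alternating schemes based on regular splittings with memory, for Stieltjes matrices and for leading matrices with triangular M-matrix factors. The findings are as follows.

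\begin{itemize}
\item Every such scheme, including the TG-ADS and HT-ADS schemes, is dominated by an alternation of incomplete Cholesky steps of comparable cost. Its rate is bounded by a multiple of the sum of their individual gains, with a factor that depends only on a lower bound for $A^{-1}$ (Theorem~\ref{limit}).

\item For the Dirichlet Laplacian on a cube, the exponent of the least work is determined in every dimension $d\ge2$. From dimension six on, it is that of the Jacobi method (Theorem~\ref{cube}).

\item On expanders with a small enough shift, and on certain three-dimensional domains with condition number $O(n)$, no scheme in the class improves on complete factorization by more than a factor $O(\log^2n)$ (Corollary~\ref{exp} and Theorem~\ref{three}).
\end{itemize}

The proofs use the symmetry of $A$, the entry-wise inequality $P\ge A_\Omega$ and the signs of the factors. We do not know whether the same exponents hold for weak regular splittings or for factors of arbitrary sign.

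\end{document}
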